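# Exact size and coverage of Hausdorff credible regions for level sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The most direct credible region for a level set $\{f=c\}$ is the Hausdorff ball around the level set of the posterior mean, with a posterior quantile as its radius. We determine when this ball is a confidence set in the $d$-dimensional white noise model, under the tensor-product Gaussian prior of smoothness $\alpha$ used by Li and Ghosal. For $d=2$ the coverage tends to zero if $0.614\ldots<\alpha<1.417\ldots$, and to one on either side of this window. The failure occurs at every credibility level and for arbitrarily smooth signals, although the $L^\infty$-credible ball of the same posterior has coverage tending to one. Failure also occurs for $d=3$, but never for $d\ge4$. Inflating the radius by any factor above $\sqrt3/(3-\sqrt2)=1.092\ldots$ gives coverage for all $d$ and $\alpha$, and this constant is sharp. The proofs identify leading constants of the Hausdorff distances through a variational problem of random energy type.

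**Keywords and phrases:** Level sets, Hausdorff distance, credible region, coverage, tensor-product prior, random energy model.

## 1. Introduction

Let $f$ be a continuous function of $d\ge2$ variables. Its level set $\mathcal L_c(f)=\{x:f(x)=c\}$ separates the region where $f$ is above $c$ from the region where it is below. The uncertainty in an estimate of this set is naturally reported as a ball in the Hausdorff metric.

Frequentist confidence regions for level sets were constructed by Mammen and Polonik [12] and Chen et al. [4]. The latter bootstrap the Hausdorff distance itself, under a bandwidth condition that makes the estimated gradient consistent. In the Bayesian setting, Li and Ghosal [11] take an $L^\infty$-credible ball for $f$, inflate it by an unspecified large constant as in Yoo and Ghosal [15], and pass to level sets. For a tensor-product trigonometric prior they prove coverage when $d\in\{2,3\}$ and $\alpha>d$, and they conjecture it for $d>3$.

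We ask whether the passage through $L^\infty$ is needed. *If the radius is simply a posterior quantile of the Hausdorff distance, does the ball cover the true level set?*

The known theory suggests that it should. Gaussian credible sets can fail because of bias (Cox [5]), but undersmoothing makes them conservative; see Knapik et al. [9] for $L^2$-balls and Yang et al. [14] for bands. Indeed, the sampling covariance of the posterior mean is dominated by the posterior covariance. By Anderson's lemma, no ball in any norm can then undercover in the absence of bias.

We show that the Hausdorff ball can nevertheless have coverage tending to zero while the bias is negligible. For the prior of [11], this happens for some $\alpha$ if and only if $d\le3$. In the plane we find the exact window of bad $\alpha$, and the worst case is the periodic analogue of the Brownian sheet. As a by-product we obtain the exact $L^\infty$-credible radius in every dimension, and the coverage conjectured in [11].

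The reason for the failure is geometric. When $\alpha<d$, the estimated level set fills a thin layer almost densely, and it has rare outlying pieces beyond that layer. Its distance to the truth is measured from these pieces to the true surface. The outlying pieces of a posterior draw, however, only have to reach the edge of the layer. So the thickness of the layer is subtracted from the credible radius, but not from the error.

Deciding which of the two is larger requires exact constants. The Gaussian fields involved have their spectrum on a hyperbolic cross, so all scales contribute to their maxima. Orders of magnitude for such fields are obtained in [11], and strong lower-tail bounds with unspecified constants in Bilyk et al. [1]. Our variational formula has the form of the ground state of the generalized random energy model of Derrida [6]; see Bovier and Kurkova [3] and, for a nonhierarchical version, Bolthausen and Kistler [2]. We borrow the multiscale second moment method (Kistler [8]) and its combination with concentration (Frieze [7]). The Hausdorff distance is a max–min, so two further ingredients are needed: a sharp lower bound holding in every small cube at once, and high points of one field around which another field has no unusually high point.

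Section 2 fixes the setting. Sections 3 and 4 give the results on distances and on coverage. The constants are evaluated in Section 5, and Section 6 contains all proofs.

## 2. Preliminaries

### 2.1. Notations and definitions

We identify $[0,1]^d$ with the flat torus $\mathbb T^d$, where $d\ge 2$. Cubes have sides parallel to the axes, $B(x,r)$ is a closed ball, and $\mathrm{Haus}$ is the Hausdorff distance, taken to be infinite if a set is empty. We write "whp" for "with probability tending to one". For $j\in\mathbb Z^d$ let $\langle j\rangle=\prod_l\max(1,|j_l|)$.

Under $\mathrm P_0$ we observe a signal $f_0$ in Gaussian white noise of level $n^{-1/2}$. Expand $f$ in the orthonormal basis of products of $1$, $\sqrt2\cos(2\pi j_lx_l)$ and $\sqrt2\sin(2\pi j_lx_l)$. The prior of [11] makes the coefficients independent, those of frequency $j$ being $\mathrm N(0,\langle j\rangle^{-\beta})$ with $\beta=1+2\alpha/d$. We allow any $\alpha>0$. The choice $\alpha=d/2$ is a periodic analogue of the Brownian sheet.

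Let $\tilde f$ be the posterior mean and $f$ a posterior draw. We write $\mathrm P$ for the joint law of the data and the draw. Put
$$N=n^{1/\beta},\qquad v=\frac{2\alpha}{2\alpha+d},\qquad \tau=\min(\alpha/d,1),$$
$$\sigma_n^2=\frac{2^d\pi}{(d-1)!\,\beta\sin(\pi/\beta)}\,\frac Nn(\log N)^{d-1},\qquad \epsilon_n=\sigma_n\sqrt{2\log N}.$$
Thus $\epsilon_n\asymp N^{-\alpha/d}(\log N)^{d/2}\asymp n^{-\alpha/(2\alpha+d)}(\log n)^{d/2}$.

### 2.2. Level sets

Let $\mathcal L_0,\tilde{\mathcal L},\mathcal L$ be the $c$-level sets of $f_0,\tilde f,f$. We use the following conditions.

- **(B1)** The Fourier coefficients satisfy $\sum_j\langle j\rangle^{\alpha/d}|\hat f_0(j)|<\infty$.
- **(B2)** $f_0\in C^1(\mathbb T^d)$, $\mathcal L_0\neq\emptyset$, and $g_0:=\min_{\mathcal L_0}\|\nabla f_0\|>0$.
- **(B3)** $\mathcal L_0$ contains no segment parallel to a coordinate axis.

Condition (B1) is weaker than the smoothness condition (10) of [11]. For example, $f_0(x)=\sum_l\cos(2\pi x_l)$ with $d-2<c<d$ satisfies all three conditions for every $\alpha$.

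### 2.3. A variational problem

Let $(U_1,\dots,U_d)$ be uniform on the unit simplex, and put
$$A(t)=\Pr(\max_lU_l\le t)=\sum_{k=0}^d(-1)^k\binom dk(1-kt)_+^{d-1}.$$
This will be the share of the posterior variance carried by the frequencies $\|j\|_\infty\le N^t$.

Given a nondecreasing $H\ge0$ on $[0,1]$, call a function $u\ge0$ *$H$-admissible* if $\int_0^tu^2\,dA\le H(t)$ for all $t$. For a bounded weight $\omega\ge0$ define
$$K(H,\omega)=\sup\Big\{\int_0^1\sqrt\omega\,u\,dA:\ u\text{ is $H$-admissible}\Big\},\qquad K(H)=K(H,1).$$
The functions
$$H_T(t)=td-t\wedge\tau,\qquad H_C(t)=d(t-\tau)_+$$
are the covering exponents, at scale $N^{-t}$, of a tube of width $\epsilon_n$ around $\mathcal L_0$ and of a cube of side $\epsilon_n$. With $\omega_*=1+v\mathbf 1_{(\tau,1]}$, set
$$\kappa=K(t\mapsto td),\quad\kappa_T=K(H_T),\quad\kappa_C=K(H_C),\quad\kappa_*=K(H_T,\omega_*).$$
Call a pair $z,y\ge0$ *feasible* if $\sqrt{z^2+y^2}$ is $H_T$-admissible and $y$ is $H_C$-admissible. Put
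$$D_+=\kappa_*-\sqrt v\,\kappa_C,\qquad D_-=\sup_{(z,y)\text{ feasible}}\int(z+\sqrt v\,y)\,dA-\sqrt v\,\kappa_C .$$
Taking $y=0$ gives $D_-\ge\kappa_T-\sqrt v\kappa_C>0$, and the Cauchy–Schwarz inequality gives $D_-\le D_+$.

## 3. Exact contraction rates for level sets

**Theorem 3.1.** *Assume (B1)–(B3). Then*

(i) *in $\mathrm P$-probability,*
$$\frac{g_0}{\epsilon_n}\mathrm{Haus}(\tilde{\mathcal L},\mathcal L_0)\to\sqrt v\,\kappa_T,\qquad \frac{g_0}{\epsilon_n}\mathrm{Haus}(\mathcal L,\mathcal L_0)\to\sqrt{1+v}\,\kappa_T;$$

(ii) $D_--o_P(1)\le g_0\,\mathrm{Haus}(\mathcal L,\tilde{\mathcal L})/\epsilon_n\le D_++o_P(1)$;

(iii) *$D_-=D_+$ if $d\le3$ or $\alpha\ge d$.*

**Remark 3.1.** The term $\sqrt v\kappa_C$ in $D_\pm$ is the half-thickness of the layer described in the introduction, in units of $\epsilon_n/g_0$. It vanishes exactly when $\alpha\ge d$. We do not prove $D_-=D_+$ when $d\ge4$ and $\alpha<d$. In that case $D_-$ alone decides the coverage question.

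## 4. Coverage of credible regions

Fix $0<\gamma<1$, and let $r_{n,\gamma}$ be the posterior $(1-\gamma)$-quantile of $\mathrm{Haus}(\mathcal L,\tilde{\mathcal L})$. Define
$$\mathcal B_\gamma(\rho)=\{L:\mathrm{Haus}(L,\tilde{\mathcal L})\le\rho\,r_{n,\gamma}\},\qquad\Phi_\pm=\frac{D_\pm}{\sqrt v\,\kappa_T}.$$
The ordinary credible ball is $\mathcal B_\gamma(1)$.

**Theorem 4.1.** *Assume (B1)–(B3). The coverage $\mathrm P_0(\mathcal L_0\in\mathcal B_\gamma(\rho))$ tends to one if $\rho\Phi_->1$, and to zero if $\rho\Phi_+<1$. In particular:*

(i) *For $d=2$ there are numbers $\alpha_-\in(0.614,0.615)$ and $\alpha_+\in(1.417,1.418)$ such that the coverage of $\mathcal B_\gamma(1)$ tends to zero if $\alpha_-<\alpha<\alpha_+$, and to one if $\alpha\notin[\alpha_-,\alpha_+]$.*

(ii) *For $d=3$ it tends to zero for all $\alpha$ in a neighbourhood of $5/4$.*

(iii) *If $d\ge4$ or $\alpha\ge d$, it tends to one.*

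(iv) *Let $\rho_0=\sqrt3/(3-\sqrt2)$. For $\rho>\rho_0$ the coverage of $\mathcal B_\gamma(\rho)$ tends to one for all $d$ and $\alpha$. For $\rho<\rho_0$ it tends to zero when $d=2$ and $\alpha=1$.*

**Remark 4.1.** None of these thresholds depends on $f_0$, $c$ or $\gamma$. The failure is one-sided. The $r_{n,\gamma}$-neighbourhood of $\tilde{\mathcal L}$ always contains $\mathcal L_0$ whp. What fails is the other assertion made by the ball, that every point of $\tilde{\mathcal L}$ lies within $r_{n,\gamma}$ of the truth.

The regions based on the supremum norm behave differently. Let $R_{n,\gamma}$ be the posterior $(1-\gamma)$-quantile of $\|f-\tilde f\|_\infty$.

**Theorem 4.2.** *Let $d\ge2$ and $\alpha>0$, and assume (B1). Then $R_{n,\gamma}/\epsilon_n\to\kappa$, and $\|\tilde f-f_0\|_\infty/\epsilon_n\to\sqrt v\kappa$ in probability. Hence the region $\{\mathcal L_c(f):\|f-\tilde f\|_\infty\le\rho R_{n,\gamma}\}$ has coverage tending to one if $\rho>\sqrt v$, and credibility tending to one if $\rho>1$.*

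**Remark 4.2.** This gives the coverage and the order of the radius conjectured in [11] for $d>3$. Since $v<1$, that region needs no inflation to cover.

## 5. Computation of the constants

**Proposition 5.1.**

(a) *If $\alpha\ge d$, then $\Phi_-=\Phi_+=v^{-1/2}$.*

(b) *If $d=2$, then $\Phi_-=\Phi_+=\phi(\alpha)$, where*
$$\phi(\alpha)=\begin{cases}\sqrt{2+1/\alpha}-\sqrt{(4-2\alpha)/(4-\alpha)},&0<\alpha\le1,\\[2pt] \sqrt{3-\alpha+1/\alpha}-(2-\alpha)\sqrt{2/(4-\alpha)},&1\le\alpha\le2,\\[2pt] \sqrt{1+1/\alpha},&\alpha\ge2.\end{cases}$$
*The function $\phi$ strictly decreases on $(0,1]$ and strictly increases on $[1,2]$, and $\phi(1)=1/\rho_0$.*

(c) *If $d=3$, then $\Phi_-=\Phi_+>0.92$ for all $\alpha$, and $\Phi_+<1$ for $\alpha$ near $5/4$.*

(d) *If $d\ge4$, then $\Phi_->1$ for all $\alpha$.*

For $d=2$ the critical inflation factors are as follows.

| $\alpha$ | 0.5 | 0.75 | 1 | 1.25 | 1.5 | 2 |
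|---|---|---|---|---|---|---|
| Hausdorff ball, $1/\phi(\alpha)$ | 0.931 | 1.054 | 1.092 | 1.045 | 0.976 | 0.816 |
| $L^\infty$-ball for $f_0$, $\sqrt v$ | 0.577 | 0.655 | 0.707 | 0.745 | 0.775 | 0.816 |

These are limits, and we make no claim about moderate $n$ or about the critical values themselves. For $d=3$ and $\alpha=5/4$, the margin of failure obtained below is only about $0.1\%$.

## 6. Proofs

Put $w(s)=1/(1+s^\beta)$. The posterior mean multiplies the observed coefficients of frequency $j$ by $w(\langle j\rangle/N)$. Since $1-w(s)\le s^{\alpha/d}$, condition (B1) bounds its bias uniformly by $O(N^{-\alpha/d})=o(\epsilon_n)$. Hence, uniformly on $\mathbb T^d$,
$$\tilde f=f_0+V+o(\epsilon_n),\qquad f=\tilde f+Z,\tag{1}$$
where $V$ and $Z$ are independent centered stationary Gaussian fields.

Let $X$ stand for $Z$, $V$ or $Z+V$. Let $(W,v_X)$ be $(w,1)$, $(w^2,v)$ or $(w+w^2,1+v)$ respectively. For $J\subset\mathbb Z^d$ invariant under coordinate sign changes, let $X^J$ be the part of $X$ with frequencies in $J$. Parts with disjoint frequencies are independent, and
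$$\mathrm{Cov}\big(X^J(x),X^J(x')\big)=\frac1n\sum_{j\in J}W(\langle j\rangle/N)\,e^{2\pi ij\cdot(x-x')}.$$

Let $J(t)=\{j:\|j\|_\infty\le N^t\}$ for $t<1$, and $J(1)=\mathbb Z^d$. Write $X^{\le t}=X^{J(t)}$ and $X^{>t}=X-X^{\le t}$. Let $J_l(s,t)$ consist of those $j\in J(t)\setminus J(s)$ whose first coordinate of largest modulus is the $l$th.

We use Dudley's entropy bound ([13], Corollary 2.2.8) and Gaussian concentration [10]. In our units, the latter says that an $a\sigma_n$-Lipschitz function $\Psi$ of independent standard normal variables satisfies
$$\mathrm P\big(\pm(\Psi-\mathrm E\Psi)\ge\eta\epsilon_n\big)\le N^{-\eta^2/a^2}.\tag{2}$$
This applies to the supremum of a centered Gaussian process with variances at most $a^2\sigma_n^2$.

### 6.1. The Gaussian fields

**Lemma 6.1.** *Fix $0\le s<t\le1$.*

(i) $\mathrm{Var}\,X^{\le t}(x)=(v_XA(t)+o(1))\sigma_n^2$ *and* $\mathrm{Var}\,X^{J_l(s,t)}(x)=(v_X(A(t)-A(s))/d+o(1))\sigma_n^2$.

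(ii) *There is $\theta>0$ such that $\mathrm E(X^J(x)-X^J(x'))^2\lesssim\sigma_n^2(N^t\|x-x'\|)^\theta$ whenever $J\subset J(t)$.*

(iii) *If $|x_l-x_l'|\ge N^{-s}$, the covariance of $X^{J_l(s,t)}$ at $x$ and $x'$ is $O(\sigma_n^2/\log N)$, uniformly.*

*Proof.* There are $O(R\log^{k-1}(e+R))$ points $j\in\mathbb Z^k$ with $\langle j\rangle\le R$. By dyadic summation, for $b>1$ and $R\ge1$,
$$\sum_{j\in\mathbb Z^k}(1+\langle j\rangle/R)^{-b}\lesssim R\log^{k-1}(e+R).\tag{3}$$

(i) Fix $a>0$. Among the $j$ with $\langle j\rangle\le aN$, only $O(N\log^{d-2}N)$ have a coordinate of modulus at most one, or two coordinates of equal modulus. Comparing lattice points with unit cubes, the count $\#\{j\in J(t):\langle j\rangle\le aN\}$ therefore equals, up to an error of that order,
$$2^d\,\mathrm{vol}\Big\{x\in[1,N^t]^d:\prod_lx_l\le aN\Big\}=2^d\int_1^{aN}\frac{(\log R)^{d-1}}{(d-1)!}\,A\Big(\frac{t\log N}{\log R}\Big)\,dR .$$
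For $t=1$, omit the upper limit $N^t$ and the factor $A$. In either case the count is $2^daN(\log N)^{d-1}(A(t)+o(1))/(d-1)!$.

Now integrate against $-W'(a)\,da$, using dominated convergence. We have $\int_0^\infty w=\pi/(\beta\sin(\pi/\beta))$, and the identity $-aw'=\beta(w-w^2)$ gives $\int w^2=v\int w$. This proves the first claim. The second follows by symmetry, since ties are negligible.

(ii) For $0<\theta<\min(2,\beta-1)$ use $1-\cos(2\pi j\cdot h)\lesssim(\|j\|_\infty\|h\|)^\theta$. If $t=1$, also use $\|j\|_\infty\le\langle j\rangle$ and (3).

(iii) Fix the vector $j'$ of the other coordinates. The allowed values of $|j_l|$ form an interval of integers above $N^s$, on which the weight decreases. Abel summation bounds the sum over $j_l$ by a multiple of $|x_l-x_l'|^{-1}W(\langle j'\rangle/N^{1-s})$. Sum over $j'$ using (3) with $k=d-1$. ∎

Let $G$ be a fixed linear combination of parts of $Z$ and $V$ with frequencies in $J(t)$, and with variance at most $(a^2+o(1))\sigma_n^2$. By (ii) and Dudley's bound, the expected supremum of $|G|$ over a cube of side $N^{-t}$ is $O(\sigma_n)$. If $S_n$ is covered by $N^{h+o(1)}$ such cubes, then (2) and a union bound give
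$$\mathrm E\sup_{S_n}|G|\le(a\sqrt h+o(1))\epsilon_n.\tag{4}$$
In particular $\|X\|_\infty\le\sqrt{2d}\,\epsilon_n$ whp, and
$$\|X^{\le t}-X^{\le s}\|_\infty\le\big(\sqrt{2d(A(t)-A(s))}+o_P(1)\big)\epsilon_n.\tag{5}$$
Call a part *negligible* if its variance is $o(\sigma_n^2)$, as is the case for $X^{\le0}$. By (2) and (4), its supremum norm exceeds $\eta\epsilon_n$ with probability smaller than every power of $N$.

Put $\ell_n=\epsilon_n\log n$, so that $\ell_n\le N^{-\tau+o(1)}$. For $s<\tau$, Bernstein's inequality gives $\ell_n\|\nabla X^{\le s}\|_\infty\lesssim\ell_nN^s\|X^{\le s}\|_\infty=o_P(\epsilon_n)$. Using (5) and letting $s\uparrow\tau$, we obtain
$$\sup_{\|x-x'\|\le\ell_n}|X^{\le\tau}(x)-X^{\le\tau}(x')|=o_P(\epsilon_n).\tag{6}$$

We also need two properties of $K$. First,
$$K(H+\delta,\omega)\le K(H,\omega)+\sqrt{\delta\sup\omega}.\tag{7}$$
Indeed, an $(H+\delta)$-admissible $u$ becomes $H$-admissible when it is set to zero on the initial interval where $\int_0^tu^2dA\le\delta$.

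Second, let $H$ be continuous with $H(0)=0$, and let $\lambda>0$ be nondecreasing. Integration by parts gives $\int\lambda^{-1}u^2dA\le\int\lambda^{-1}dH$ for admissible $u$. By the Cauchy–Schwarz inequality,
$$K(H,\omega)^2\le\int\omega\lambda\,dA\int\lambda^{-1}\,dH.\tag{8}$$

Below, $H$ is always continuous and nondecreasing, with $H(0)=0$.

**Proposition 6.2.** *Suppose that for every $t\in(0,1]$ the set $S_n$ is covered by $N^{H(t)+o(1)}$ cubes of side $N^{-t}$. Let $G=a_1Z^{\le\tau}+a_2V^{\le\tau}+a_3Z^{>\tau}+a_4V^{>\tau}$. Let $\omega$ equal $a_1^2+va_2^2$ on $[0,\tau]$ and $a_3^2+va_4^2$ on $(\tau,1]$. Then*
$$\sup_{S_n}|G|\le(K(H,\omega)+o_P(1))\epsilon_n.$$

*Proof.* Take a grid $0=t_0<\dots<t_m=1$ that contains $\tau$ and on which the increments of $H$ are at most $\delta$. Let $G_k$ be the part of $G$ in $J(t_k)\setminus J(t_{k-1})$, and let $q_k=\int_{t_{k-1}}^{t_k}\omega\,dA$. The parts with $q_k=0$ and the part in $J(0)$ are negligible, and we discard them.

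Apply (4) and (2) to $\sum_{i\le k}e_iG_i/\sqrt{q_i}$, with $e$ running through a fine finite net of the unit sphere. This shows that whp
$$\sum_{i\le k}G_i(x)^2/q_i\le(H(t_k)+\delta)\epsilon_n^2\qquad\text{for all }k\text{ and all }x\in S_n .$$
For a given $x$, the function equal to $\sqrt\omega\,|G_k(x)|/(q_k\epsilon_n)$ on $(t_{k-1},t_k]$ is then $(H+2\delta)$-admissible. Hence $\sum_k|G_k(x)|\le K(H+2\delta,\omega)\epsilon_n$. Use (7) and let $\delta\to0$. ∎

For lower bounds, call probability measures $m_n$ *$H$-spread* if for each $a\in[0,1]^d$
$$\sup_xm_n\{x':|x_l'-x_l|\le N^{-a_l}\text{ for all }l\}\lesssim N^{-d^{-1}\sum_lH(a_l)}.$$
Lebesgue measure on $\mathbb T^d$ is spread for $H(t)=td$. The uniform measure on a cube of side $N^{-s}$ is spread for $H(t)=d(t-s)_+$.

**Proposition 6.3.** *Let $S_n$ carry $H$-spread measures $m_n$, and let $\eta>0$.*

(a) *We have $\sup_{S_n}X\ge(\sqrt{v_X}K(H)-\eta)\epsilon_n$ whp.*

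(b) *Let $H=H_T$, let $(z,y)$ be feasible, and put $\zeta=\int(z+\sqrt vy)\,dA$. Then whp some $x\in S_n$ satisfies*
$$Z(x)+V(x)\ge(\zeta-\eta)\epsilon_n\quad\text{and}\quad\sup_{B(x,\ell_n)}V\le(\sqrt v\kappa_C+\eta)\epsilon_n .$$

*Proof.* It suffices to prove both claims with $4\eta$ in place of $\eta$. Put $\delta=\eta^2/4$.

*Step 1: a two-point estimate.* Given $u\ge0$ in $L^2(A)$, take a grid with $\int_{t_{k-1}}^{t_k}u^2dA\le\delta$ for all $k$. Let $p_k=A(t_k)-A(t_{k-1})$. If $p_k>0$, let $u_k$ be the $A$-average of $u$ over $(t_{k-1},t_k]$. Define
$$E_x(X,u)=\bigcap_{k:\,p_k>0}\ \bigcap_{l=1}^d\Big\{X^{J_l(t_{k-1},t_k)}(x)\ge\sqrt{v_X}\,u_kp_k\epsilon_n/d\Big\}.$$
On this event, $X(x)\ge\sqrt{v_X}\epsilon_n\int u\,dA$ up to a negligible part.

The events in the intersection are independent. By Lemma 6.1(i), each has probability $N^{-e_k+o(1)}$, where $e_k=u_k^2p_k/d\le d^{-1}\int_{t_{k-1}}^{t_k}u^2dA$. If $|x_l-x_l'|\ge N^{-t_{k-1}}$, then the $(k,l)$ event holds at both $x$ and $x'$ with probability at most $N^{-2e_k+o(1)}$. This follows from Lemma 6.1(iii) and the Gaussian tail bound for the sum of the two variables.

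Let $a_l$ be the largest grid point with $|x_l-x_l'|\le N^{-a_l}$. Use the last bound when $t_{k-1}>a_l$, and the one-point bound otherwise. This gives, uniformly in $x$ and $x'$,
$$\mathrm P(E_x\cap E_{x'})\le\mathrm P(E_x)^2\,N^{\delta+o(1)+d^{-1}\sum_l\int_0^{a_l}u^2dA}.$$
There are finitely many possible vectors $a$. So if $u$ is $H$-admissible, the variable $Y=\int\mathbf 1_{E_x}dm_n(x)$ satisfies
$$\mathrm EY^2\le N^{2\delta+o(1)}(\mathrm EY)^2.\tag{9}$$
In case (b), use a common grid for $z$ and $y$. By independence, (9) then also holds for $E_x=E_x(Z,z)\cap E_x(V,y)$.

*Step 2: proof of (a).* By (9), $\mathrm P(Y>0)\ge N^{-\eta^2/2-o(1)}$. Therefore $\Psi=\sup_{S_n}X-\sqrt{v_X}\epsilon_n\int u\,dA$ satisfies, for large $n$,
$$\mathrm P(\Psi\ge-\eta\epsilon_n)>N^{-\eta^2}.\tag{10}$$
As $\Psi$ is $2\sigma_n$-Lipschitz, (2) forces $\mathrm E\Psi\ge-3\eta\epsilon_n$. Using (2) again, $\Psi>-4\eta\epsilon_n$ whp. Since $u$ and $\eta$ are arbitrary, (a) follows.

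*Step 3: proof of (b).* Let $M_x$ be the event that $\sup_{B(x,\ell_n)}V>(\sqrt v\kappa_C+\eta)\epsilon_n$, and let $M$ be the same event for $B(0,2\ell_n)$. This ball has covering exponent $H_C$. Since $v<1$, Proposition 6.2 and (2) give $\mathrm P(M)\le N^{-\eta^2}$ for large $n$.

Let $Q$ be the cube of side $N^{-\alpha/d}$ centered at $0$, and let $Y_Q$ be the average of $\mathbf 1_{E_x(V,y)}$ over $Q$. The uniform measure on $Q$ is $H_C$-spread and $y$ is $H_C$-admissible, so $Y_Q$ satisfies (9). Also $M_x\subset M$ for $x\in Q$. By stationarity and the Cauchy–Schwarz inequality, for every $x$,
$$\mathrm P(E_x(V,y)\cap M_x)\le\mathrm E(Y_Q\mathbf 1_M)\le N^{\delta-\eta^2/2+o(1)}\,\mathrm P(E_x(V,y))=o\big(\mathrm P(E_x(V,y))\big).$$

Now take $E_x=E_x(Z,z)\cap E_x(V,y)$ and $Y'=\int\mathbf 1_{E_x\setminus M_x}dm_n\le Y$. Since $Z$ is independent of $V$, we have $\mathrm EY'\sim\mathrm EY$. Thus $\mathrm P(Y'>0)\ge N^{-\eta^2/2-o(1)}$, and (10) holds for
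$$\Psi=\sup_{x\in S_n}\min\Big\{Z(x)+V(x)-\zeta\epsilon_n,\ \sqrt v\kappa_C\epsilon_n-\sup_{B(x,\ell_n)}V\Big\}.$$
This function is also $2\sigma_n$-Lipschitz, and we conclude as in Step 2. ∎

The next lemma produces the layer.

**Lemma 6.4.** *Let $\eta>0$. Whp, every cube of side $N^{-\alpha/d}$ contains a point where $X^{>\tau}\ge(\sqrt{v_X}\kappa_C-\eta)\epsilon_n$. The same holds for $-X^{>\tau}$.*

*Proof.* If $\tau=1$, then $X^{>\tau}=0$ and $\kappa_C=0$. Otherwise fix $t\in(\tau,1)$ and let $Q=[0,N^{-t}]^d$. By (4), $\sup_Q|X^{\le t}|=o_P(\epsilon_n)$. So Proposition 6.3(a), (7) and (2) give
$$\mu_n:=\mathrm E\sup_QX^{>t}\ge\sqrt{v_X}\big(\kappa_C-\sqrt{d(t-\tau)}-o(1)\big)\epsilon_n.$$

Let $Q_i=Q+2iN^{-t}(1,\dots,1)$ for $1\le i\le m$. Points in different $Q_i$ differ by at least $N^{-t}$ in every coordinate. By Lemma 6.1(iii), the process $m^{-1}\sum_iX^{>t}(x^{(i)})$, indexed by $x^{(i)}\in Q_i$, has variance at most $2\sigma_n^2/m$ for large $n$. Its supremum has mean $\mu_n$. Hence (2) gives
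$$\mathrm P\Big(\sup_{Q_1\cup\dots\cup Q_m}X^{>t}<\mu_n-\eta\epsilon_n/2\Big)\le N^{-m\eta^2/8}.$$

Choose $m>8d/\eta^2$, and take a union bound over the $O(N^d)$ translations by a grid of mesh $1/\lceil N\rceil$. For large $n$, every cube of side $N^{-\tau}$ contains one of the translates of $\bigcup_iQ_i$. Finally take $t$ close to $\tau$, and use (5) to replace $X^{>t}$ by $X^{>\tau}$. The statement for $-X^{>\tau}$ follows by symmetry. ∎

### 6.2. The theorems

*Proof of Theorem 3.1.* Part (iii) is contained in Proposition 5.1, which is proved in Section 6.3.

Put $F=f_0-c$. By (1) and (B2), whp all three level sets lie within distance $C\epsilon_n$ of $\mathcal L_0$, for a constant $C$. For $x$ within $O(\epsilon_n)$ of $\mathcal L_0$, write $x[s]=x+s\epsilon_n\nabla F(x)/\|\nabla F(x)\|$. Uniformly in such $x$ and in bounded $s$,
$$F(x[s])=F(x)+(s\|\nabla F(x)\|+o(1))\epsilon_n,\qquad\|\nabla F(x)\|\ge g_0-o(1).\tag{11}$$
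The set $\mathcal L_0$ is a compact $C^1$ hypersurface. Its $\ell_n$-neighbourhood $T_n$ therefore satisfies the hypothesis of Proposition 6.2 with $H=H_T$.

*Upper bounds in (i).* We have $\sup_{T_n}|\tilde f-f_0|\le(\sqrt v\kappa_T+o_P(1))\epsilon_n$. Let $g_0s>\sqrt v\kappa_T$. By (11), whp $\tilde f-c$ changes sign between $x[-s]$ and $x[s]$ for every $x\in\mathcal L_0$, and $F$ does so for every $x\in\tilde{\mathcal L}$. Hence $\mathrm{Haus}(\tilde{\mathcal L},\mathcal L_0)\le s\epsilon_n$ whp. The same argument applies to $f$, with $Z+V$ in place of $V$.

*Upper bound in (ii).* Let $g_0s>D_+$. All error terms below are uniform in $x$.

Take $x\in\mathcal L$ with $\tilde f(x)<c$; the case $\tilde f(x)>c$ is symmetric. By Lemma 6.4 there is $x'$ within $o(\epsilon_n)$ of $x[s]$ with $V^{>\tau}(x')\ge(\sqrt v\kappa_C-o_P(1))\epsilon_n$. Since $F(x)=-Z(x)-V(x)+o(\epsilon_n)$, relations (6) and (11) give
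$$\tilde f(x')-c\ge(g_0s+\sqrt v\kappa_C)\epsilon_n-(Z+V^{>\tau})(x)-o_P(\epsilon_n).\tag{12}$$
Proposition 6.2 bounds $\sup_{T_n}|Z+V^{>\tau}|$ by $(\kappa_*+o_P(1))\epsilon_n$. So the right side of (12) is positive whp, and the segment from $x$ to $x'$ meets $\tilde{\mathcal L}$.

Next take $x\in\tilde{\mathcal L}$ with, say, $f(x)<c$. Applying Lemma 6.4 to $Z+V$, we find in the same way a point $x'$ with
$$f(x')-c\ge(g_0s+\sqrt{1+v}\,\kappa_C)\epsilon_n+(Z^{\le\tau}-V^{>\tau})(x)-o_P(\epsilon_n).$$
The weight of $Z^{\le\tau}-V^{>\tau}$ is at most $\omega_*$, so this is also positive whp. Thus $\mathrm{Haus}(\mathcal L,\tilde{\mathcal L})\le(s+o(1))\epsilon_n$ whp.

*Spread measures near $\mathcal L_0$.* If $\partial_lF$ vanished on a nonempty relatively open subset of $\mathcal L_0$, the implicit function theorem would give a segment in $\mathcal L_0$ parallel to the $l$th axis. By (B3), the points where no partial derivative vanishes are therefore dense in $\mathcal L_0$.

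Given $\eta>0$, choose an open cube $O$ meeting $\mathcal L_0$ such that, on a neighbourhood of $\bar O$, no partial derivative vanishes and $\|\nabla F\|\le g_0+\eta$. For a real $\zeta$ put
$$S_n=\{x\in O:-(\zeta-2\eta)\epsilon_n\le F(x)\le-(\zeta-3\eta)\epsilon_n\}.$$
This set has volume $\asymp\epsilon_n$, and it meets each axis-parallel line in length $O(\epsilon_n)$. So, for every $l$, the uniform measure on $S_n$ gives a box with sides $2N^{-a_i}$ mass at most a multiple of
$$\epsilon_n^{-1}\min(\epsilon_n,N^{-a_l})\prod_{i\ne l}N^{-a_i}\lesssim N^{-\sum_ia_i+a_l\wedge\tau}.$$
Taking the geometric mean over $l$ shows that this measure is $H_T$-spread.

*Lower bound in (ii).* Let $(z,y)$ be feasible, and take $\zeta$ and $x\in S_n$ from Proposition 6.3(b). Then $f(x)>c$, while whp $f(x[-s])<c$ for a large constant $s$. So the segment between these points contains some $x^*\in\mathcal L$, and
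$$F(x^*)\le F(x)\le-(\zeta-3\eta)\epsilon_n .$$
On the other hand, $F\ge-(\sqrt v\kappa_C+2\eta)\epsilon_n$ on $\tilde{\mathcal L}\cap B(x,\ell_n)$. The rest of $\tilde{\mathcal L}$ is at distance at least $\ell_n/2\gg\epsilon_n$ from $x^*$. Hence the distance from $x^*$ to $\tilde{\mathcal L}$ is at least
$$(\zeta-\sqrt v\kappa_C-5\eta)\,\epsilon_n/(g_0+\eta).$$
Let $\eta\to0$ and optimize over $(z,y)$.

*Lower bounds in (i).* Take $\zeta=\sqrt{v_X}\kappa_T$ with $X=V$ or $X=Z+V$, and use Proposition 6.3(a). As above, we obtain a point $x^*$ of $\tilde{\mathcal L}$ or of $\mathcal L$ with $F(x^*)\le-(\zeta-3\eta)\epsilon_n$. Its distance to $\mathcal L_0$ is at least $(\zeta-3\eta)\epsilon_n/(g_0+\eta)$. ∎

*Proof of Theorem 4.1.* By Markov's inequality, events of vanishing $\mathrm P$-probability have posterior probability tending to zero in $\mathrm P_0$-probability. Theorem 3.1(ii) therefore gives
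$$D_--o_P(1)\le g_0r_{n,\gamma}/\epsilon_n\le D_++o_P(1).$$
Comparison with Theorem 3.1(i) proves the first assertion. Parts (i)–(iv) follow from Proposition 5.1, because $0.92>1/\rho_0=0.9155\ldots$ and, to four decimals,
$$\phi(0.614)=1.0001,\quad\phi(0.615)=0.9996,\quad\phi(1.417)=0.9998,\quad\phi(1.418)=1.0001 .$$

To justify Remark 4.1, repeat the argument for (12) with $x\in\mathcal L_0$. The term $-(Z+V^{>\tau})(x)$ is replaced by $V^{\le\tau}(x)$. So every point of $\mathcal L_0$ is within $(\sqrt v(\kappa_T-\kappa_C)+o_P(1))\epsilon_n/g_0$ of $\tilde{\mathcal L}$, and $\sqrt v(\kappa_T-\kappa_C)<D_-$. ∎

*Proof of Theorem 4.2.* Apply Propositions 6.2 and 6.3(a) with $S_n=\mathbb T^d$. They give $\|X\|_\infty/\epsilon_n\to\sqrt{v_X}\kappa$ in probability. Take $X=Z$ and $X=V$, and use (1). ∎

### 6.3. The constants

*Proof of Proposition 5.1.* If $\alpha\ge d$, then $H_C=0$ and $\omega_*=1$, which gives (a). From now on let $\alpha<d$, so that $v=2\tau/(1+2\tau)$. Put $p=1-A(\tau)$.

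**The case $d=2$.** Here $A(t)=(2t-1)_+$ and $p=\min(1,2-2\tau)$. The Cauchy–Schwarz inequality gives
$$\kappa_T^2\le2-\tau,\qquad\kappa_C^2\le2(1-\tau)p,\qquad\kappa_*^2\le(2-\tau)(1+vp).$$
Since $(2-\tau)A\le H_T$, every nondecreasing $u$ with $\int u^2dA=2-\tau$ is $H_T$-admissible. So a constant attains the first bound. Since $A$ is convex, a multiple of $\mathbf 1_{(\tau,1]}$ attains the second.

For the third, take $z^2=(2-\tau)/(1+vp)$ and $y=\sqrt v\,z\mathbf 1_{(\tau,1]}$. Then $y\le1$ because $p\ge1-\tau$, so $y$ is $H_C$-admissible. The pair is therefore feasible, and $\int(z+\sqrt vy)dA=\sqrt{(2-\tau)(1+vp)}$. Hence
$$\Phi_-=\Phi_+=\sqrt{1/v+p}-\sqrt{2(1-\tau)p/(2-\tau)}=\phi(\alpha).$$

On $(0,1)$,
$$\phi'=-\frac1{2\alpha^2\sqrt{2+1/\alpha}}+\frac2{(4-\alpha)^{3/2}(4-2\alpha)^{1/2}}\le-\frac1{2\sqrt3}+\frac2{\sqrt{54}}<0.$$
On $(1,2)$, using $3-\alpha\ge2/\alpha$,
$$\phi'=-\frac{1+\alpha^{-2}}{2\sqrt{3-\alpha+1/\alpha}}+\frac{6-\alpha}{\sqrt2(4-\alpha)^{3/2}}\ge-\frac1{\sqrt3}+\frac5{\sqrt{54}}>0 .$$

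**The case $d=3$: equality of $D_\pm$.** Here $A(t)=(3t-1)_+^2$ for $t\le1/2$, and $A(t)=1-3(1-t)^2$ for $t\ge1/2$. Put $A_*(t)=\int_0^t\omega_*dA$. Consider the least concave majorant of the curve $t\mapsto(H_T(t),A_*(t))$, and let $\lambda(t)^{-2}$ be its right slope at $H_T(t)$. Then $\lambda$ is nondecreasing, and $\lambda^2A_*'=H_T'$ almost everywhere on the contact set. On each complementary interval $(t_0,t_1)$, $\lambda$ is constant and
$$\lambda^2(A_*(t)-A_*(t_0))\le H_T(t)-H_T(t_0),\quad\text{with equality at }t=t_1.\tag{13}$$
So $\sqrt{\omega_*}\lambda$ is $H_T$-admissible and $\int\lambda\,dA_*=\int\lambda^{-1}dH_T$. By (8), $\kappa_*=\int\lambda\,dA_*$.

Take $z=\lambda$ and $y=\sqrt v\lambda\mathbf 1_{(\tau,1]}$. To get $D_-=D_+$, it remains to show that $y$ is $H_C$-admissible. Let $t_0\le\tau\le t_1$ be the contact points nearest to $\tau$. For $t\ge t_1$ we have $\int_{t_1}^ty^2dA\le3(t-t_1)$. So it suffices to show that $v\lambda^2A'\le3$ on $(\tau,t_1)$, in the case $t_0<\tau<t_1$.

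If $t_0\ge1/2$, then (13) gives $\lambda^2A'(t_0)\le2$. This suffices, because $A'$ decreases beyond $t_0$.

If $t_0<1/2$, then $t_0=0$. Indeed, a positive contact point $t_0$ maximizes $A_*/H_T$ over $[t_0,1]$, whereas $A(t)/t$ vanishes up to $1/3$ and strictly increases on $[1/3,1/2]$. Therefore $\lambda^2\le H_T(1)/A_*(1)=(3-\tau)/(1+vp)$ on $(0,t_1)$. There are two cases.

- If $\tau\le1/2$, then $A'\le3$ and $p\ge3/4$. It suffices that $v(9/4-\tau)\le1$. This is the inequality $2\tau^2-\frac52\tau+1\ge0$, which always holds.
- If $\tau>1/2$, then $A'\le6(1-\tau)$ on $(\tau,1)$ and $p=3(1-\tau)^2$. It suffices that $v(1-\tau)(3+\tau)\le1$. This holds because $v(1-\tau)\le1/4$.

**The case $d=3$, $\alpha=5/4$.** Now $\tau=5/12$, $v=5/11$ and $A(\tau)=1/16$. Put
$$u_T=\max\{3/2,(2-2t)^{-1/2}\},\qquad u_C=\mathbf 1_{(\tau,1]}\max\{\sqrt{6/5},(2-2t)^{-1/2}\}.$$
These are $H_T$- and $H_C$-admissible respectively. Indeed, the constraints hold with equality for $t\ge7/9$ and $t\ge7/12$ respectively, with tangency at these points. They extend down to $t=1/2$ by concavity of $A$. On $[1/3,1/2]$, use $\frac94A\le\frac9{16}<H_T(1/3)$ for $u_T$, and convexity of $A$ for $u_C$.

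Integration gives
$$\kappa_T\ge\int u_T\,dA=\int u_T^{-1}dH_T=\frac{85}{54},\qquad\kappa_C\ge\int u_C\,dA=\frac{2\sqrt{30}}9,\qquad\int_0^\tau u_T\,dA=\frac3{32}.$$
By (8) with $\lambda=u_T$,
$$\frac{\kappa_*^2}v\le\frac{85}{54}\Big(\frac{16}5\cdot\frac{85}{54}-\frac3{32}\Big)<7.782<7.790<(\kappa_T+\kappa_C)^2 .$$
This says that $\Phi_+<1$. By (7) and the Cauchy–Schwarz inequality, $\kappa_T$, $\kappa_C$ and $\kappa_*$ are continuous in $\alpha$. So the inequality persists near $5/4$.

**A lower bound for $d\ge3$.** Let $b^2=d(1-\tau)/(d-\tau)$. Then $H_C\le b^2H_T$, so $\xi:=\kappa_C/\kappa_T\le b\le1$. If $u_1$ is $H_T$-admissible and $u_2$ is $H_C$-admissible, then the pair $z=\sqrt{1-0.36b^2}\,u_1$, $y=0.6\,u_2$ is feasible. Hence
$$\Phi_-\ge\sqrt{(1-0.36b^2)/v}-0.4\,\xi.\tag{14}$$

For $d=3$ we use $(0.92+0.4b)^2\le1.12+0.66b^2$, together with
$$\frac{1-0.36b^2}v-1.12-0.66b^2=\frac{0.32}\tau+\frac{6.48}{3-\tau}-3.18\ge\frac{(\sqrt{0.32}+\sqrt{6.48})^2}3-3.18>0.$$
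Thus $\Phi_->0.92$, which completes (c).

**The case $d\ge4$.** Now $b^2\le4(1-\tau)/(4-\tau)$, so
$$\frac{1-0.36b^2}v\ge\Lambda(\tau):=-0.44+\frac{0.32}\tau+\frac{4.86}{4-\tau}.$$
Since $(1+0.4\xi)^2\le1.3+0.7\xi^2$, by (14) it suffices to prove $\Lambda>1.3+0.7\xi^2$. For $\tau\le1/4$ this holds because $\Lambda>2$. Let $\tau\ge1/4$ and put $\bar\tau=\tau\wedge\frac12$.

A union bound gives $A'(t)\le d(d-1)(1-t)^{d-2}$. Also $\kappa_C=K(H_C,\mathbf 1_{(\tau,1]})$. So (8) with $\lambda=(1-t)^{1-d/2}$ yields
$$\kappa_C^2\le4(d-1)(1-\tau)^d\le12(1-\tau)^4 .$$

Next, on $\{\max_lU_l\le t\}$ the numbers $t-U_l$ are nonnegative with sum $td-1$. Hence $A(t)\le\min\{1,(td-1)_+^{d-1}\}\le td/2$. It follows that
$$3\bar\tau A(t)\le(d-1)(t\wedge\tau)=H_T(t)-H_C(t).$$
So $\sqrt{u^2+3\bar\tau}$ is $H_T$-admissible whenever $u$ is $H_C$-admissible. Jensen's inequality then gives $\kappa_T^2\ge\kappa_C^2+3\bar\tau$.

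Together these bounds give $\xi^2\le4(1-\tau)^4/(4(1-\tau)^4+\bar\tau)$. It therefore suffices that $\bar\tau(\Lambda-1.3)>4(1-\tau)^4(2-\Lambda)$. The convex function $\Lambda$ lies above its tangent $2.36-1.625\tau$ at $\tau=0.4$, so it is enough to check that
$$\bar\tau\,(\Lambda(\tau)-1.3)>(1-\tau)^4(6.5\tau-1.44).\tag{15}$$
The left side decreases on $[1/4,0.55]$, and $\Lambda\ge-0.44+(\sqrt{0.32}+\sqrt{4.86})^2/4>1.478$ everywhere. The right side increases up to $\tau=12.26/32.5$ and then decreases. Evaluating at that point and at the endpoints below gives the following bounds.

| Range of $\tau$ | $[0.25,0.45]$ | $[0.45,0.5]$ | $[0.5,0.55]$ | $[0.55,1)$ |
|---|---|---|---|---|
| Left side is at least | 0.1530 | 0.144 | 0.125 | 0.089 |
| Right side is at most | 0.1523 | 0.136 | 0.114 | 0.088 |

This proves (15), and hence (d). ∎

## References

[1] D. Bilyk, S. Neumayer and T. Ullrich. The small ball problem for the Brownian sheet: sharp bounds via entropy numbers in $L_\infty$. arXiv:2611.09495, 2026.

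[2] E. Bolthausen and N. Kistler. On a nonhierarchical version of the generalized random energy model. *The Annals of Applied Probability*, 16:1–14, 2006.

[3] A. Bovier and I. Kurkova. Derrida's generalized random energy models 2: models with continuous hierarchies. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 40:481–495, 2004.

[4] Y.-C. Chen, C. R. Genovese and L. Wasserman. Density level sets: asymptotics, inference, and visualization. *Journal of the American Statistical Association*, 112(520), 2017.

[5] D. D. Cox. An analysis of Bayesian inference for nonparametric regression. *The Annals of Statistics*, 21:903–923, 1993.

[6] B. Derrida. A generalization of the random energy model which includes correlations between energies. *Journal de Physique Lettres*, 46:401–407, 1985.

[7] A. M. Frieze. On the independence number of random graphs. *Discrete Mathematics*, 81:171–175, 1990.

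[8] N. Kistler. Derrida's random energy models. From spin glasses to the extremes of correlated random fields. arXiv:1412.0958, 2014.

[9] B. T. Knapik, A. W. van der Vaart and J. H. van Zanten. Bayesian inverse problems with Gaussian priors. *The Annals of Statistics*, 39:2626–2657, 2011.

[10] M. Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

[11] W. Li and S. Ghosal. Posterior contraction and credible regions for level sets. *Electronic Journal of Statistics*, 15(1), 2021. doi:10.1214/21-EJS1846.

[12] E. Mammen and W. Polonik. Confidence regions for level sets. *Journal of Multivariate Analysis*, 122:202–214, 2013.

[13] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[14] Y. Yang, A. Bhattacharya and D. Pati. Frequentist coverage and sup-norm convergence rate in Gaussian process regression. arXiv:1708.04753, 2017.

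[15] W. W. Yoo and S. Ghosal. Supremum norm posterior contraction and credible sets for nonparametric multivariate regression. *The Annals of Statistics*, 44:1069–1102, 2016.
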